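# A Noise Threshold of Sharp Order for Semidefinite Relaxations of Well-Spread PnP Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** The object-space "Perspective-n-Point" (PnP) problem amounts to minimizing a quartic over the sphere $S^3$. Its semidefinite relaxations rarely fail in practice, although failures exist. We determine, up to a constant factor, how much noise such relaxations tolerate. Suppose that the image has angular size $\varphi\le1$, and that the scene and the image, scaled to unit size, have root-mean-square distance at least $\theta$ from every line. We prove that one $20\times20$ semidefinite program is exact whenever the optimal residual is at most $c(\theta)\varphi$. The number of points is arbitrary, and the optimal pose may be multiple or singular. Conversely, for $\theta=1/3$ and each $\varphi\le1/2$, every semidefinite relaxation with a data-independent feasible set, whatever its size, fails on some instance with residual below $\varphi/2$. If the scene is also at distance $\theta$ from every plane, the usual $10\times10$ program is exact up to a residual $c(\theta)$, independently of $\varphi$. The constants $c(\theta)$ are not explicit.

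**Keywords:** the PnP problem; polynomial optimization; sums of squares; spectrahedral shadows

## 1. Introduction

In the PnP problem, a calibrated camera sees known points $p_1,\dots,p_n\in\mathbb R^3$ along unit directions $u_1,\dots,u_n$, and its pose is to be recovered. We work with the object-space cost

$$f(R)=\min_T\frac1n\sum_i\|Q_i(Rp_i+T)\|^2,\qquad Q_i=I-u_iu_i^t. \tag{1}$$

This is a positive semidefinite quadratic form in the entries of $R$, so it is defined for every $3\times3$ matrix. Rotations are parameterized by unit quaternions $x=(z_1,w_1,w_2,z_2)$:

$$R=\begin{pmatrix}z_1^2+w_1^2-w_2^2-z_2^2&2(w_1w_2-z_1z_2)&2(w_1z_2+z_1w_2)\\2(w_1w_2+z_1z_2)&z_1^2-w_1^2+w_2^2-z_2^2&2(w_2z_2-z_1w_1)\\2(w_1z_2-z_1w_2)&2(w_2z_2+z_1w_1)&z_1^2-w_1^2-w_2^2+z_2^2\end{pmatrix}. \tag{2}$$

Then $f$ becomes a quartic form in $x$. We call $\nu=(\min_{S^3}f)^{1/2}$ the *residual* of the instance.

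Schweighofer and Pinz [2] proposed to minimize $f$ by a sum of squares (SOS) relaxation [3]. Keren, Osadchy and Shahar [1] reduced this relaxation to a $10\times10$ semidefinite program (SDP). They also observed that, by a theorem of Hilbert, it is exact on every two-dimensional "slice" of $S^3$. On the whole sphere it can fail [4,5]. They point out that the rarity of the failures is not understood, and that no useful bound is known on the degree needed for exactness.

The usual explanation of the good behavior is the local stability theorem of Cifuentes, Agarwal, Parrilo and Thomas [6]. It gives exactness near a sufficiently regular noise-free instance, in a neighborhood that depends on the instance. Chen, Eaton and Rosen [7] apply it to a relaxation of the reprojection error, for at least six points outside the critical configurations of resectioning. Nie's finite convergence theorem [8] requires nonsingular minimizers and does not specify the degree.

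There are also results that hold at every noise level. For exactly planar scenes, the SDP of Zhou, Chen and Xia [9] for $3\times2$ Stiefel matrices applies. Coleman and Pasechnik [10] show that a nonnegative quaternary quartic has a quadratic SOS multiplier, which depends on the quartic. Scheiderer [11] shows that no single SDP is exact for all quaternary quartics. These results do not locate the noise level at which a fixed SDP stops solving PnP.

Our results are stated in Section 2. Section 3 treats quartics whose zeros are at most mildly singular. Section 4 treats the one worse singularity that occurs, using Hilbert's theorem near two slices. Section 5 applies these results to PnP and proves the matching impossibility result. Section 6 concludes.

## 2. The Lasserre Hierarchy and the Noise Threshold

Let $S_d$ be the space of real forms of degree $d$ in $x$. As in [1], we use the homogeneous form of the hierarchy.

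**Definition 1.** *For even $k\ge4$, let $\gamma_k$ be the largest $\gamma$ such that $|x|^{k-4}(f-\gamma|x|^4)$ is a sum of squares of forms in $S_{k/2}$. Level $k$ is* exact *if $\gamma_k=\nu^2$.*

The Gram matrix has size $10\times10$ for $k=4$, and $20\times20$ for $k=6$. When a level is exact, the optimal quaternions are the common zeros on $S^3$ of the squared forms.

**Definition 2.** *Let $0<\varphi\le1$ and $\theta>0$. An instance has* aperture $\varphi$ *and* spread $\theta$ *if:*

- *$u_i$ is parallel to $(\varphi v_i,1)$ with $v_i\in\mathbb R^2$, and $|v_i|\le1$, $|p_i|\le1$ for all $i$;*
- *each of the families $\{p_i\}$ and $\{v_i\}$ has root-mean-square (RMS) distance at least $\theta$ from every line.*

The impossibility result covers much more than the hierarchy.

**Definition 3.** *A* semidefinite relaxation *is a set $\mathcal C=\{\pi(y):A(y)\succeq0\}$ of linear functionals on $S_4$, where $\pi$ and the symmetric matrix $A$ are affine in $y\in\mathbb R^N$. We require that $\mathcal C$ contain the evaluation at each point of $S^3$, and that $\Lambda(|x|^4)=1$ for all $\Lambda\in\mathcal C$. It is* exact *for $f$ if $\inf_{\Lambda\in\mathcal C}\Lambda(f)=\min_{S^3}f$.*

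The dual of level $k$ is such a relaxation, and it is exact whenever level $k$ is.

**Theorem 1.** *For every $\theta>0$ there is $c>0$ such that level $6$ is exact for every instance with spread $\theta$, aperture $\varphi\in(0,1]$, and residual $\nu\le c\varphi$.*

**Theorem 2.** *For every $\varphi\in(0,1/2]$ and every semidefinite relaxation, there is an instance with spread $1/3$, aperture $\varphi$, and residual $\nu<\varphi/2$, for which the relaxation is not exact. The number of points may depend on $\varphi$ and on the relaxation.*

A scene of unit size with aperture $\varphi$ lies at distance about $1/\varphi$. The threshold therefore corresponds to angular errors of order $\varphi^2$, which is the size of the perspective distortion in the image. Below it, the $20\times20$ program always succeeds. No larger fixed program improves this guarantee by more than a constant factor.

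For the program of [1] itself, we prove the following.

**Theorem 3.**

*(a) For every $\theta>0$ there is $c>0$ such that level $4$ is exact for every instance with spread $\theta$, aperture in $(0,1]$, and $\nu\le c$, whose scene has RMS distance at least $\theta$ from every plane.*

*(b) Suppose that an instance has a pose of cost zero placing no point at the camera center, and that it has four image points of which no three are collinear. Then level $4$ is exact for all instances sufficiently close to it.*

Neither Theorem 1 nor Theorem 3 assumes that the pose is unique or that its Hessian is nonsingular.

## 3. Mild Singularities: Reduction to Eight Points

We study sequences of nonnegative quartics $F_j$ converging to a noise-free cost $f_0$. Unless stated otherwise, constants are uniform in $j$, polynomials have bounded degree, and $\|\cdot\|$ is a norm on their coefficients.

### 3.1. Two Preliminary Lemmas

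**Lemma 1.** *Let $F_j\to F_0$ be nonnegative polynomials in three variables. Let $a$ be an isolated real zero of $F_0$ at which the Hessian has rank at least two. For $j=0$ and all large $j$, there are analytic coordinates $(\xi_1,\xi_2,t)$, converging on a fixed complex neighborhood of $a$, in which*

$$F_j=\xi_1^2+\xi_2^2+U_j(t)P_j(t).$$

*Here $U_j\to U_0>0$, and $P_j\to t^{2\ell}$ is a nonnegative monic polynomial of degree $2\ell$. Let $\mathfrak a=(\xi_1,\xi_2,t^\ell)$ in the coordinates for $j=0$.*

1. *If $s^2\le CF_0$ near $a$, then $s\in\mathfrak a$. If $F_0=\sum r_i^2$, then the $r_i$ generate $\mathfrak a$.*
2. *Let $D_j\to t^\ell$ be real and monic of degree $\ell$, and let $\mathfrak a_j=(\xi_1,\xi_2,D_j)$. Membership of a polynomial in $\mathfrak a_j$ is given by $\ell$ linear conditions, and membership in $\mathfrak a_j^2$ by $4\ell$. These converge to the conditions for $\mathfrak a$ and $\mathfrak a^2$. If $s\in\mathfrak a_j$, then $s^2\le C\|s\|^2(\xi_1^2+\xi_2^2+D_j^2)$ near $a$.*

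**Proof.** The normal form follows from the Morse lemma with parameters and Weierstrass preparation, the parameters being the coefficients of $F_j$.

For part 1, restrict to the curve $\xi=0$. There $s=O(t^\ell)$, and some $r_i$ has order exactly $\ell$. Also, $2\xi_k=\partial F_0/\partial\xi_k$ lies in the ideal of the $r_i$.

For part 2, $s\in\mathfrak a_j$ means that $D_j$ divides $s|_{\xi=0}$. Likewise, $s\in\mathfrak a_j^2$ means that $D_j^2$ divides $s|_{\xi=0}$ and $D_j$ divides both $\partial_{\xi_k}s|_{\xi=0}$. Quotients and remainders in Weierstrass division depend continuously on the data. □

**Lemma 2.** *Let $\Phi_j\to\Phi$ and $\Psi_j\to\Psi$ be linear maps between fixed finite-dimensional spaces, with $\Psi_j\Phi_j=0$ and $\operatorname{im}\Phi=\ker\Psi$. If $y_j\in\ker\Psi_j$ and $y_j\to\Phi(G)$, then for large $j$ we have $y_j=\Phi_j(G_j)$ with $G_j\to G$.*

**Proof.** For large $j$,

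$$\operatorname{rank}\Phi_j\ge\operatorname{rank}\Phi=\dim\ker\Psi\ge\dim\ker\Psi_j\ge\operatorname{rank}\Phi_j.$$

Hence $\operatorname{im}\Phi_j=\ker\Psi_j$, and the pseudoinverses $\Phi_j^+$ converge. Take $G_j=G+\Phi_j^+(y_j-\Phi_jG)$. □

### 3.2. The Stability Statement

For a sum of squares of quadrics $f_0=\sum r_i^2$, let $W$ be the span of the $r_i$.

**Proposition 1.** *Suppose that $W$ contains three quadrics with finitely many common zeros in $\mathbb{CP}^3$. Suppose that $f_0$ has a zero on $S^3$, and that its Hessian has rank at least two at every such zero. Let $F_j\to f_0$ be nonnegative quartics. Then $|x|^2F_j$ is SOS for large $j$. If $\dim W\ge5$, then $F_j$ itself is SOS for large $j$.*

The proof first subtracts a maximal sum of squares, an old device used recently in [10,13]. It then adapts Blekherman's Cayley–Bacharach argument [12] to forms with prescribed zeros.

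**Proof.** Let $d=3$ for the first claim and $d=2$ for the second. Put $\hat F_j=|x|^{2d-4}F_j$ and $\hat F_0=|x|^{2d-4}f_0$.

The three quadrics generate an ideal $J$, which defines a complete intersection $Z$ of length $8$. Cubics impose independent conditions on $Z$, and quadrics restrict to a hyperplane in its coordinate ring. By the Cayley–Bacharach theorem [14], every proper subscheme of $Z$ imposes independent conditions on quadrics. Equivalently, this hyperplane contains no nonzero ideal.

Fix a real affine chart $x_0=1$ containing $Z$. By Lemma 1, the ideals $\mathfrak a$ at the real zeros of $f_0$ define a subscheme $Z'\subseteq Z$. Let $L$ be its length and $I$ its homogeneous ideal, so that $W\subseteq I_2$. If $\dim W\ge5$, then $Z'\ne Z$. Thus $I_d$ has codimension $L$ in $S_d$ in both cases. Moreover, $I$ is generated in degrees at most three, because either $I=J$ or $I$ is $3$-regular.

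*Step 1: creating zeros.* Choose a complement $V$ of $I_d$ in $S_d$. Among the sums $\sigma\le\hat F_j$ of squares of elements of $V$, let $\sigma_j$ have the largest integral over $S^3$. A limit point of the $\sigma_j$ is a sum of squares $s^2\le\hat F_0$ with $s\in V$. Such an $s$ lies in $I_d\cap V=0$, so $\sigma_j\to0$.

Apply Lemma 1 to $\hat F_j-\sigma_j$ at each zero of $f_0$. Write $P_j=D_j^2P_j^*$, where $D_j$ is monic with only real roots and $P_j^*$ has no real root.

Suppose that the degrees of the $D_j$ add up to less than $L=\dim V$. Then some nonzero $s\in V$ lies in all the ideals $(\xi_1,\xi_2,D_j)$. For this $j$ and a small $\epsilon>0$, we have $\epsilon s^2\le\hat F_j-\sigma_j$, contradicting maximality. Hence $P_j=D_j^2$, and $\hat F_j-\sigma_j\in\mathfrak a_j^2$ at every zero.

*Step 2: the limit is an interior point.* Let $K\subset S_{2d}$ consist of the forms lying in every $\mathfrak a^2$. We claim that $\hat F_0$ is an interior point, in $K$, of the cone of sums of squares from $I_d$. Let $\Lambda$ be a functional on $K$ with $\Lambda(\hat F_0)=0$ and $\Lambda(s^2)\ge0$ for $s\in I_d$. We must show that $\Lambda=0$.

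By Cauchy–Schwarz, $\Lambda$ vanishes on $S_{d-2}W\cdot I_d$, and hence on $J_2I_{2d-2}=(JI)_{2d}$. With $S=\mathbb R[x]$, we have $J/JI\cong(S/I)(-2)^3$. The form $x_0$ is a nonzerodivisor on this module and on $S/J$, and therefore on $S/JI$. So we may pass to the affine chart and extend $\Lambda$ to a functional on $I^2/JI$.

Consider the symmetric form $b(s,s')=\Lambda(ss')$ on $N=I/J$. Since $b(cs,s')=b(s,cs')$, its radical is an ideal in the coordinate ring of $Z$. The form is positive semidefinite on the image $H$ of $I_d$.

If $d=3$, then $H=N$. If $d=2$, then $H$ has codimension at most one in $N$. It is orthogonal to $W/J_2$, whose dimension is at least two, so the radical is nonzero. By Cayley–Bacharach, the radical is not contained in $H$, and so it spans $N$ together with $H$.

In both cases, $b$ is positive semidefinite on $N$, and its radical contains the ideal generated by $W$. Thus $b$ descends to $I/(W)$. By Lemma 1, this module is supported at nonreal points, so some real polynomial $c$ acts on it with $c^2=-1$. Then $b(cs,cs)=-b(s,s)$, which forces $b=0$. Since products span $I^2$, we get $\Lambda=0$.

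*Step 3: perturbing the Gram matrix.* By Step 2, the products of a basis of $I_d$ span $K$, and $\hat F_0$ has a positive definite Gram matrix in that basis. The $L$ conditions defining $I_d$ are independent. Hence the forms of degree $d$ lying in all the $\mathfrak a_j$ have bases converging to this one.

Apply Lemma 2, with $\Phi_j$ the Gram map of these bases and $\Psi_j$ the conditions defining the $\mathfrak a_j^2$. It gives a positive definite Gram matrix for $\hat F_j-\sigma_j$. □

## 4. The Frontal Singularity: Solution with Two "Slices"

For a flat target that faces the camera, the cost converges, as the distance grows, to

$$f_0=B(w_1^2-w_2^2,\ w_1w_2,\ z_1z_2), \tag{3}$$

where $B$ is a positive definite quadratic form. Its zeros are $\pm o_1=\pm(1,0,0,0)$ and $\pm o_2=\pm(0,0,0,1)$. The Hessian there has rank one, so Proposition 1 does not apply.

However, the problem now concentrates along the slices $z_2=0$ and $z_1=0$. As in [1], we can use Hilbert's theorem [15]: *a nonnegative polynomial of degree at most four in two variables is a sum of three squares.*

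**Proposition 2.** *Let $F_j\to f_0$ be nonnegative quartics, with $f_0$ as in (3). Suppose that, on a fixed neighborhood of the zeros of $f_0$, the trace of the Hessian of $F_j|_{S^3}$ over every tangent $2$-plane is at least $-CF_j$. Then $|x|^2F_j$ is SOS for large $j$.*

The proof occupies this section. Suppose that the conclusion fails along a subsequence. We drop the index $j$ and pass to further subsequences freely. The SOS cone is closed, so after adding a very small multiple of $|x|^4$ we may assume that $F>0$ on $S^3$.

Put $y=z_1z_2$. Then $(w,y)$ are coordinates both on chart 1, where $z_1=1$, and on chart 2, where $z_2=1$. Give $w_1,w_2$ weight one and $y$ weight two. Let $\mathcal P_d$ be the polynomials of weighted degree at most $d$, and let $r=(|w|^4+y^2)^{1/4}$. In either chart, $f_0$ is weighted homogeneous and comparable to $r^4$. Sections 4.1 and 4.2 apply to each chart separately.

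### 4.1. Three Quadrics Dominated by the Cost

**Lemma 3.** *There is $g=(g_1,g_2,g_3)\in\mathcal P_2^3$ such that $|g|^2\le CF$ on a fixed neighborhood $U$ of the origin. It converges to a triple $g^0$ of weighted forms of degree two whose only common complex zero is the origin.*

**Proof.** Translate the origin to a minimizer of $F$ in a small ball. Then shear $y$ by a linear function of $w$ to remove the terms $w_ky$. These changes tend to the identity and preserve each $\mathcal P_d$.

Let $F^{(d)}$ be the weighted homogeneous parts of $F$, and put

$$\rho=\max_{d\le3}\|F^{(d)}\|^{1/(4-d)}.$$

Then $0<\rho\to0$. For a constant $K$ and a fixed neighborhood $U$, we have $F\ge cr^4$ on $U\cap\{r\ge K\rho\}$. Along a subsequence,

$$\tilde F(w,y)=\rho^{-4}F(\rho w,\rho^2y)\ \longrightarrow\ F_\infty=c_0\,(y+q(w))^2+G(w).$$

Here $c_0>0$ and $q$ is a quadratic form. The quartic $G$ is nonnegative, has a positive definite leading form, is minimal at the origin, and is not homogeneous. Hence $G$ has no zero of multiplicity four, and the Hessian of $F_\infty$ has rank at least two at each zero.

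Moreover, $G$ is not the square of a quadratic that changes sign. Otherwise $F_\infty$ would have a nondegenerate critical point of index two above the center of the ellipse $G=0$. Then $F|_{S^3}$ would have a critical point with value $O(\rho^4)$, at which the Hessian is at most $-c\rho^2$ on a $2$-plane. This contradicts the hypothesis of Proposition 2.

We next find quadratics $\sigma,\sigma'$ in $w$, with coprime leading forms, such that $\sigma^2+\sigma'^2\le CG$ near the zeros of $G$. This is trivial if there are no zeros. Otherwise write $G=\sum\sigma_k^2$ by Hilbert's theorem.

- If the quadratic parts of the $\sigma_k$ are not all proportional, they have no common factor. Take two generic combinations of the $\sigma_k$.
- If they are proportional, we may assume that $G=\sigma_1^2+\sum\lambda_k^2$ with the $\lambda_k$ affine. By the two preceding paragraphs, some $\lambda_k$ is nonzero. It vanishes at the zeros of $G$, so it is not constant. Take $\sigma_1$ and $\lambda_k^2$.

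The triple $\Gamma=(\sigma,\sigma',y+q)$ defines a scheme of length four, and $\mathcal P_2$ maps onto its coordinate ring. In particular, $F_\infty$ has finitely many zeros. By Lemma 1, the entries of $\Gamma$ lie in the ideals $\mathfrak a$ at these zeros. Hence these ideals impose independent conditions on $\mathcal P_2$.

Apply Lemma 1 to $\tilde F$, and write each $P_j$ as $D_j^2+D_j'^2$ with $D_j\to t^\ell$ monic. There is then a triple $\tilde\Gamma\to\Gamma$ in $\mathcal P_2^3$ whose entries lie in every $\mathfrak a_j$. The bound $|\tilde\Gamma|^2\le C\tilde F$ holds near the zeros by Lemma 1, on the rest of $\{r\le K\}$ by positivity, and on the rest of the rescaled $U$ by the growth estimate. Take $g=\rho^2\tilde\Gamma(w/\rho,y/\rho^2)$, and undo the translation and the shear. □

### 4.2. A Certificate near One Slice

Let $I=(g)$. The quotient by $(g^0)$ has Hilbert series $(1+t)^2$. Thus $(g^0)$ has colength $4$ and contains all weighted forms of degree at least three. Its square has colength $16$ and contains all weighted forms of degree at least five.

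The same holds for the leading forms of $g$, so $I$ and $I^2$ have colengths $4$ and $16$. By descending induction on the weighted degree, we can divide by $I$ and by $I^2$. The remainders are unique, in fixed subspaces of $\mathcal P_2$ and $\mathcal P_4$ respectively. Remainders and quotients are given by convergent linear maps. In particular,

$$h\in I\quad\Longrightarrow\quad|h|\le C\|h\|\sqrt F\ \text{ on }U. \tag{4}$$

Let $\hat F=|x|^2F$. In the chart, it converges to $f_0+(|w|^2+y^2)f_0$, and the second summand has weighted order six. Division by $I^2$ therefore gives

$$\hat F=P+g^tMg,\qquad P\in\mathcal P_4,\quad P\to f_0, \tag{5}$$

where the polynomial matrix $M$ converges to one that vanishes at the origin. After shrinking $U$, we have $F/2\le P\le3F$ on $U$. Outside $U$ we have $P\ge cr^4$, because $P\to f_0$ in $\mathcal P_4$.

Give the seven-dimensional space $\mathcal P_2$ the norm $|\sigma|_P=\sup|\sigma|/\sqrt P$. Choose an Auerbach basis $\tau_1,\dots,\tau_7$. These are unit vectors in terms of which every $\sigma$ has coordinates bounded by $|\sigma|_P$. Then $P-\frac17\sum\tau_k^2$ is a nonnegative element of $\mathcal P_4$. Completing the square in $y$ and applying Hilbert's theorem, we obtain

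$$P=\sum_{k=1}^{11}\sigma_k^2,\qquad\sigma_k\in\mathcal P_2. \tag{6}$$

Every $\sigma\in\mathcal P_2$ is a combination of the $\sigma_k$ with coefficients $O(|\sigma|_P)$.

### 4.3. Joining the Two Certificates

Primes now refer to chart 2. For a cubic form $s$, put $|s|_F=\max_{S^3}|s|/\sqrt F$.

A monomial of degree $d$ in $x$, with exponents $a$ and $b$ in $z_1$ and $z_2$, has weighted degree $d-(a-b)$ in chart 1 and $d+(a-b)$ in chart 2. The cubics thus split into three groups.

- Those with $a>b$ form a copy of $\mathcal P_2$ in chart 1, and lie in $(g'^0)$ in chart 2. We identify them with $\mathcal P_2$.
- Those with $a<b$ behave symmetrically.
- The six monomials with $a=b$, which we denote by $m^0$, lie in both limit ideals.

Hence the remainder map from cubics to the two quotients, by $I$ and by $I'$, converges to a surjection. A convergent right inverse gives a cubic $E(h,h')$ congruent to $h$ modulo $I$ and to $h'$ modulo $I'$. By (4),

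$$|E(h,0)|_F\le C\Big(\|h\|+\sup_U|h|/\sqrt F\Big). \tag{7}$$

The cubics lying in both $I$ and $I'$ have a basis $\beta=(m,e,e')$ converging to $(m^0,z_1g^0,z_2g'^0)$. By (4), its twelve members have bounded $F$-norms.

For $\sigma\in\mathcal P_2$, put $s(\sigma)=\sigma-E(0,\sigma)$. This cubic lies in $I'$. It differs from $\sigma$ by an element of $I$ of norm $o(\|\sigma\|)$. Put $s_k=s(\sigma_k)$, and define $s'$ and $s_k'$ symmetrically.

**Claim A.** *Every cubic $t$ is a combination of the $s_k$, $s_k'$ and $m$, with coefficients $O(|t|_F)$.*

Indeed, the splitting gives $t=s(\sigma)+s'(\sigma')+\mu\cdot m$, with $\sigma,\sigma',\mu$ of norm $O(\|t\|)$. In chart 1 we have $t-\sigma\in I$, so (4) gives $|\sigma|_P=O(|t|_F)$. Now use (6), and argue likewise for $\sigma'$.

**Claim B.** *A sextic that lies in $I^2$ and $I'^2$, and tends to zero, equals $\beta^tH\beta$ with $H\to0$.*

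By Lemma 2, it suffices to show that, in the limit, the products of members of $\beta$ span all sextics lying in both squared ideals. We may treat each value of $a-b$ separately, and assume $a-b\ge0$.

- For $a-b\ge3$, the weighted degree in chart 1 is at most three, so there is no such nonzero sextic.
- For $a-b=2$, these sextics are spanned by the $e_ke_l$.
- For $a-b=1$, all sextics are spanned by the $e_km_l$.
- For $a=b$, the $m_km_l$ give all monomials except $y^3$. That monomial occurs in some $e_ke_l'=yg_k^0g_l'^0$, since both triples involve $y$.

This proves Claim B.

By (3), $|w|^2f_0=(m^0)^tH_0m^0$ with $H_0\succ0$. Consider the error

$$\mathcal E=\hat F-\sum s_k^2-\sum s_k'^2-m^tH_0m.$$

It converges to $(|x|^2-z_1^2-z_2^2-|w|^2)f_0=0$. In chart 1, equations (5) and (6) give

$$\mathcal E\equiv-2\sum\sigma_k(s_k-\sigma_k)\pmod{I^2}.$$

The triple $e$ equals $g$ times a polynomial matrix that tends to the identity. This matrix has a bounded inverse modulo $I$. Hence $s_k-\sigma_k\equiv\sum_lh_{kl}e_l$ modulo $I^2$, with $h_{kl}\to0$.

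Put $t_l=E(\sum_k\sigma_kh_{kl},0)$, and define $t_l'$ symmetrically. By (7), $|t_l|_F\to0$ and $|t_l'|_F\to0$. Claim B applies to

$$\mathcal E+2\sum t_le_l+2\sum t_l'e_l'.$$

Thus $\mathcal E$ is a sum of boundedly many products of two cubics, with $F$-norms $O(1)$ and $o(1)$. By Claim A, it is a quadratic form in $(s_k,s_k',m)$ with coefficients $o(1)$. So $\hat F$ has the Gram matrix $\operatorname{diag}(\mathrm{Id},\mathrm{Id},H_0)+o(1)$, which is positive definite for large $j$. This contradiction proves Proposition 2. □

## 5. Results for PnP

For a PnP cost, we take as $W$ the linear forms in $R$ that vanish on the kernel of the quadratic form (1), viewed as quadrics through (2). The nine entries of (2) are linearly independent, so $\dim W$ is the rank of (1).

### 5.1. Three Correspondences

**Lemma 4.** *Suppose that three correspondences have noncollinear points and linearly independent directions. Then $W$ contains three quadrics with finitely many common complex zeros, and the Hessian of $f$ has rank at least two at every zero on $S^3$.*

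**Proof.** The matrices $R$ for which $Rp_i+T=\lambda_iu_i$, $i=1,2,3$, is solvable form a subspace of codimension three. Its equations give three quadrics in $W$. For finiteness, it suffices to show that they have no common zero on the quadric $x\cdot x=0$.

At such a point, $R\ne0$ and $R^tR=RR^t=0$. Hence $R=ab^t$ with $a$ and $b$ isotropic. Since $b$ is not a multiple of the real normal of the triangle, the points $\lambda_iu_i$ are not all equal, and they lie on a line with direction $a$. As the $u_i$ are independent, one of the $\lambda_i$ vanishes. Then $a$ is parallel to a real vector $u_j$, which is impossible.

At a real zero, put $y_i=Rp_i+T=\lambda_iu_i$. An infinitesimal rotation $\omega$ in the kernel of the Hessian satisfies $\omega\times y_i+\tau=\mu_iu_i$ for some $\tau$ and $\mu$. Therefore

$$(\mu_iu_i-\mu_ju_j)\cdot(y_i-y_j)=0\qquad(i<j).$$

Each of these equations in $\mu$ is nontrivial, as the substitution $\mu=\lambda$ shows. No variable occurs in all three, so they are not all proportional. Thus $\mu$ lies in a space of dimension at most one. It determines $\omega$, since the $y_i$ are not collinear. □

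### 5.2. The Effect of Perspective on the Hessian

Write vectors in $\mathbb R^3$ as $y=(y',y_3)$ with $y'\in\mathbb R^2$. Then

$$\|Q_iy\|^2=(y'-\varphi y_3v_i)^t(I+\varphi^2v_iv_i^t)^{-1}(y'-\varphi y_3v_i).$$

Regard $p$ and $v$ as random variables under the empirical measure. For a matrix $M$,

$$f(M)=\operatorname{dist}^2\big((Mp)'-\varphi(Mp)_3v,\ \mathcal V\big),\qquad\mathcal V=\{\tau+sv:\tau\in\mathbb R^2,\ s\in\mathbb R\}. \tag{8}$$

The distance is taken in a weighted $L^2$ norm, which is within a factor $\sqrt2$ of the RMS norm. Formula (8) makes sense for any probability measure of spread $\theta$ and any $\varphi\in[0,1]$. It is continuous on this compact set of data.

**Lemma 5.** *There are $\epsilon_0,c,C>0$, depending only on $\theta$, with the following property. If $\varphi\le\epsilon_0$ and $f(R)\le\epsilon_0^2$, then the trace of the Hessian of $f$ at the rotation $R$, over any tangent $2$-plane, is at least $c\varphi^2-Cf(R)$.*

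**Proof.** Rotating the scene, we may assume that $R=I$. Write (8) as $\|N(M)\|^2$ with $N$ linear, and put $\epsilon=\|N(I)\|$.

Let the tangent plane consist of the infinitesimal rotations about axes orthogonal to a unit vector $m$. Let $K_1,K_2$ be the cross-product matrices of an orthonormal basis of $m^\perp$, and put $\Delta^2=\|N(K_1)\|^2+\|N(K_2)\|^2$. Since $K_1^2+K_2^2=-I-mm^t$, the trace is, up to a fixed normalization,

$$2\Delta^2-2\epsilon^2-2\langle N(I),N(mm^t)\rangle.$$

Put $\kappa=|m'|+|m_3|\varphi$. Then $\|N(mm^t)\|\le\kappa$ and $\varphi\le\kappa$. So it suffices to prove that $\kappa\le C\Delta$.

By (8), $p'$ is within $3\epsilon_0$ of some $\tau+sv$ in the RMS norm. The spread of the scene gives $|s|\ge\theta/2$ if $\epsilon_0$ is small.

Identify $\mathbb R^2$ with $\mathbb C$. For $\eta\in\mathbb R^2$, there is $\omega\perp m$ with $|\omega|\le|\eta|$, $i\omega'=m_3\eta$, and $\omega_3=a\cdot\eta$. Here $a$ is a fixed vector with $|a|=|m'|$. For the cross-product matrix of $\omega$, the function in (8) is

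$$(a\cdot\eta)\,ip'-m_3p_3\eta-m_3\varphi(\eta\cdot p')v.$$

Replace $p'$ by $\tau+sv$, and let $\eta$ run over the standard basis. With $\delta=\Delta+\epsilon_0\kappa$, we obtain the matrix relation

$$s(iv)a^t-m_3p_3I-sm_3\varphi\,vv^t=\text{const}+vb^t+O(\delta)$$

in $L^2$, for some $b\in\mathbb R^2$.

The antisymmetric and the traceless symmetric parts of a matrix $\xi\zeta^t$ correspond to $\operatorname{Im}(\xi\bar\zeta)$ and $\xi\zeta$. Neither part involves $p_3$. The antisymmetric part and the spread of $v$ give $b=-isa+O(\delta)$. The traceless symmetric part then gives

$$2isa\,v-sm_3\varphi\,v^2=\text{const}+O(\delta).$$

The functions $1,v,v^2$ are linearly independent over $\mathbb C$, since a measure supported on two points lies on a line. By compactness, they are independent uniformly over all measures of spread $\theta$. Hence $\kappa\le C(\Delta+\epsilon_0\kappa)$, and we take $\epsilon_0$ small. □

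### 5.3. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Suppose that level $6$ fails on instances of spread $\theta$ with $\nu_j/\varphi_j\to0$. Rotate each scene so that $R=I$ is optimal. Along a subsequence, the empirical measures converge to a measure of spread $\theta$, and $\varphi_j\to\varphi_0$. The nonnegative quartics $F_j=f_j-\nu_j^2|x|^4$ converge to the cost $f_0$ of the limit, and $f_0(I)=0$.

*Case 1: $\varphi_0>0$.* After a translation, every point in the support of the limit lies on its line of sight. If these points span $\mathbb R^3$, choose three independent ones. Otherwise they span a plane, because they are not collinear. In that case choose two independent ones, and a correspondence whose direction leaves the plane. Its point is the origin. Either triple satisfies the hypothesis of Lemma 4, so Proposition 1 applies.

In the remaining cases $\varphi_0=0$. Then $p'=\tau+sv$ almost surely, and $s\ne0$ since the scene is not collinear. Write the first two rows of $R$ as $(A\mid b)$. By (8), $f_0(R)=0$ exactly when $Ap'+p_3b$ is a constant plus a multiple of $p'$.

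*Case 2: the limit scene is not planar.* The conditions are that $A$ is scalar and $b=0$. Thus $W$ is spanned by

$$w_1^2-w_2^2,\quad w_1w_2,\quad z_1z_2,\quad R_{13},\quad R_{23}.$$

The first three have only the projective zeros $o_1$ and $o_2$. At both, the differentials of the five have rank three. Proposition 1 applies.

*Case 3: $p_3=h\cdot p'+\text{const}$ with $h\ne0$.* The condition is that $A+bh^t$ is scalar. Put $z=z_1+iz_2$ and $w=w_1+iw_2$, and view $h$ as a complex number. The complexified equations are

$$w(w-ihz)=0,\qquad\bar w(\bar w+i\bar h\bar z)=0,\qquad z^2-i\bar hwz=\bar z^2+ih\bar w\bar z.$$

The first two give $w=\epsilon ihz$ and $\bar w=-\epsilon'i\bar h\bar z$, with $\epsilon,\epsilon'\in\{0,1\}$. The third becomes $(1+\epsilon|h|^2)z^2=(1+\epsilon'|h|^2)\bar z^2$. There are eight distinct solutions, so all are simple. Proposition 1 applies.

*Case 4: $p_3$ is constant.* Now $f_0$ has the form (3). Near its zeros, Lemma 5 bounds the Hessian traces from below by

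$$c\varphi_j^2-C\nu_j^2-CF_j\ge-CF_j$$

for large $j$. Proposition 2 applies.

In each case $|x|^2F_j$ is SOS for large $j$, a contradiction. □

**Proof of Theorem 3.** For (a), repeat the argument with $\nu_j\to0$. The limit scene is not planar, so only Cases 1 and 2 occur. In Case 2, $\dim W=5$. In Case 1, a matrix in the kernel of $f_0$ is determined by the depths it assigns to four affinely independent points. Hence $\dim W\ge5$. The second claim of Proposition 1 applies.

For (b), any three of the four correspondences satisfy the hypothesis of Lemma 4. If the four points are not coplanar, then $\dim W\ge5$ as before. Otherwise they satisfy an affine relation whose coefficients $c_i$ are all nonzero. The depths then satisfy $\sum c_i\lambda_iu_i=0$, which leaves one parameter. The image of the normal of the plane adds three more. Again $\dim W\ge5$, and Proposition 1 applies to any sequence of instances converging to the given one. □

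### 5.4. Proof of Theorem 2

Fix $\varphi\le1/2$ and a relaxation $\mathcal C$. Failure of exactness is an open condition on $f$, since it means that some $\Lambda\in\mathcal C$ has $\Lambda(f)<\min f$. It is therefore enough to find a probability measure on pairs $(p,v)$, with spread greater than $1/3$ and $\nu<\varphi/2$, for which $\mathcal C$ fails. A nearby empirical measure then gives the instance.

**A symmetric instance.** Let $v$ be uniform on the unit circle, and let $p=\frac12((1\pm\delta)v,0)$ with an independent uniform sign. Its spread is at least $1/\sqrt8>1/3$.

Put $\mathsf s=\varphi/\sqrt{1+\varphi^2}$, $\mathsf c=1/\sqrt{1+\varphi^2}$, and $t=|w|^2$. The first two columns of $R$ map $v$ to $(z^2v+w^2\bar v,\ d\cdot v)$, where $d=(R_{31},R_{32})$ and $|d|^2=4t(1-t)$. Resolve the residual along $(iv,0)$ and $(\mathsf cv,-\mathsf s)$, and average. The optimal translation is

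$$T(R)=\Big(\frac{\mathsf{sc}}{2(1+\mathsf c^2)}\,d,\ \frac{R_{11}+R_{22}}{4\varphi}\Big), \tag{9}$$

and on $S^3$,

$$4f=(1+\delta^2\mathsf s^2)(2z_1z_2)^2+\tfrac12(1+\delta^2)(1+\mathsf c^2)t^2+\delta^2\mathsf c^2(1-t)^2+2\mathsf s^2\Big(\delta^2+\frac1{1+\mathsf c^2}\Big)t(1-t).$$

The coefficient of $t$ changes sign at

$$\delta^2=\frac{\mathsf s^2}{(1+\mathsf c^2)(\mathsf c^2-\mathsf s^2)}<\frac14.$$

At this value,

$$f=\nu^2|x|^4+a\,z_1^2z_2^2+b\,|w|^4,\qquad a,b>0, \tag{10}$$

with $4\nu^2=\varphi^2/((2+\varphi^2)(1-\varphi^2))<\varphi^2$.

Now mix in a small amount of the uniform measure on $\{|p|\le1,\ |v|\le1\}$. The mixture is invariant under simultaneous rotations and reflections about the optical axis, and under $p_3\mapsto-p_3$. Its cost is therefore still a combination of $1$, $t$, $t^2$ and $z_1^2z_2^2$. A small adjustment of $\delta$ restores the form (10), with $\nu<\varphi/2$.

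**The available perturbations.** We can now vary the density of the uniform part in both directions. Renormalizing the total mass only rescales the cost. The derivatives of $f$ under these variations fill the span $\mathcal L$ of the quartics

$$(Rp+T(R))^tQ(Rp+T(R)),\qquad p\in\mathbb R^3,\quad Q=Q^t.$$

We compute with $T$ as in (9). The terms quadratic in $p$ span the constants and the spherical harmonics of degree four. Modulo these, $R_{al}R_{bk}$ equals half the minor $R_{al}R_{bk}-R_{ak}R_{bl}$. On $S^3$, this minor is zero or, up to sign, an entry of $R$.

The terms linear in $p$ are $R_{al}T_b+R_{bl}T_a$. They give the following elements.

| $(a,b)$ | Elements obtained |
|---|---|
| $(1,1)$ | $R_{22},\ R_{23}$ |
| $(2,2)$ | $R_{11},\ R_{13}$ |
| $(1,3)$ | $R_{31},\ R_{33}$ |
| $(2,3)$ | $R_{32}$ |
| $(1,2)$ | $R_{12}+R_{21}$ |

Thus $\mathcal L$ contains the orthogonal complement of $R_{21}-R_{12}=4z_1z_2$ among quartics, for the inner product of $L^2(S^3)$. In particular, $\mathcal L+\mathbb Rz_1z_2^3=S_4$. This equality persists when $T$ is changed slightly by the mixing.

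By the implicit function theorem, for every small quartic $E$ there is a nearby measure with cost $f+E+\chi z_1z_2^3$, where $\chi=O(\|E\|)$. So, for small $\eta>0$ and $\rho^2\le\eta$, we can realize the following quartic up to an additive constant on $S^3$:

$$F_\rho=a\Big(z_1z_2+\frac\eta a\operatorname{Re}w^2\Big)^2+b(|w|^2-\rho^2z_1^2)^2+2\eta z_2\operatorname{Re}w^3+\frac{\eta^2}a\rho^4z_1^3\operatorname{Re}w+\eta z_2^4+\chi z_1z_2^3.$$

Here $\chi=O(\eta)$.

**Five near-minimizers.** For small $\eta$, Young's inequality gives

$$F_\rho\ge c(z_1^2z_2^2+|w|^4)+\tfrac\eta2z_2^4-O(\rho^2)$$

on $S^3$. Fix such an $\eta$ and let $\rho\to0$. Then $F_\rho$ is eventually positive outside any fixed neighborhood of $\pm o_1$.

In the chart $z_1=1$, put $w=\rho\omega$ and $z_2+\frac\eta a\operatorname{Re}w^2=\rho^2\zeta$. Near $o_1$, the first two terms of $F_\rho$ make it positive unless $(\omega,\zeta)$ lies in a fixed bounded set. On that set,

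$$F_\rho=\rho^4\big(a\zeta^2+b(|\omega|^2-1)^2\big)+\rho^5H(\omega,\zeta)+O(\rho^6),$$

where $H$ is a fixed polynomial. On the circle $\zeta=0$, $\omega=e^{i\alpha}$, it equals $-\frac{\eta^2}a\cos5\alpha$.

The bracket grows quadratically away from this circle, so leaving the circle gains only $O(\rho^6)$. Dividing by $|x|^4=1+O(\rho^2)$ does not affect these estimates. Hence, on the corresponding curve in $S^3$,

$$F_\rho-\min_{S^3}F_\rho=\frac{\eta^2}a\rho^5(1-\cos5\alpha)+O(\rho^6). \tag{11}$$

**The obstruction.** We use the passage from semidefinite lifts to squares of generically smooth functions, as in [11,16,17].

Restrict the pencil $A(y)$ to the affine hull of its feasible set, and remove its common kernel. It is then strictly feasible. If $\mathcal C$ is exact for a quartic $F$, duality gives

$$\pi(y)(F)-\min F=\operatorname{tr}(BA(y))+b_0,\qquad B\succeq0,\quad b_0\ge0.$$

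Choose a feasible semialgebraic $y(x)$ representing evaluation at $x\in S^3$. It follows that $F-\min F=\sum s_k^2$ on $S^3$, where the $s_k$ lie in the span of $1$ and the entries of $A(y(x))^{1/2}$.

This finite-dimensional space does not depend on $F$. Its members are semialgebraic, so they are all $C^3$ on some closed ball. By equivalence of norms, $\sum\|s_k\|_{C^3}^2=O(\|F\|)$ on that ball. Rotating the scene moves $o_1$ to any prescribed point of $S^3$, so we may place it at the center of the ball.

Suppose that $\mathcal C$ were exact for all the $F_\rho$. Along the curve in (11), we have $w=\rho e^{i\alpha}$ and $z_2=-\frac\eta a\rho^2\cos2\alpha$ in the chart. By Taylor's formula, the vector $s=(s_k)$ is a trigonometric polynomial of degree at most two in $\alpha$, up to $O(\rho^3)$.

By (11), $|s|=O(\rho^3)$ at the five angles $2\pi k/5$. These five values determine such a trigonometric polynomial, so $|s|=O(\rho^3)$ for every $\alpha$. But at $\alpha=\pi/5$, equation (11) gives $|s|^2\ge c\rho^5$. This is a contradiction for small $\rho$. □

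## 6. Conclusions and Future Work

For well-spread instances, the noise level up to which a fixed SDP solves object-space PnP has the order of the perspective distortion.

- The $20\times20$ program is exact for $\nu\le c(\theta)\varphi$.
- For spread $1/3$ and $\varphi\le1/2$, no relaxation with a data-independent feasible set is exact for all $\nu<\varphi/2$.
- The factor $\varphi$ is needed only near flat, distant targets that face the camera. For uniformly nonplanar scenes, the $10\times10$ program of [1] tolerates a constant residual.

Our constants come from compactness, and explicit values would be useful in practice. We have not determined whether the $10\times10$ program has a uniform threshold on nearly flat scenes, and we have not treated nearly collinear scenes or images. Theorem 2 does not restrict methods whose constraints depend on the data, such as the search for a multiplier in [10].
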